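\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\diam}{diam}

\title{On the optimality of gravitational allocation for the Wasserstein distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that gravitational allocation to an arbitrary finite set of points costs at most a constant times the optimal transport, when the source has a density bounded from above and below on a closed $d$-dimensional manifold. The same is true of the Dacorogna--Moser map. This holds for the $p$-Wasserstein cost for all $1<p<\infty$ if $d\leq 3$, and for $1<p<2(d-1)/(d-3)$ if $d\geq4$, hence for $p=2$ in every dimension. It is false beyond this exponent.
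\end{abstract}

Let $(\Omega,\rho)$ be a compact connected Riemannian manifold without boundary, of dimension $d\geq2$ and volume $1$, such as the flat torus or a sphere. For two probability measures $\mu,\nu$ on $\Omega$, write $\Pi(\mu,\nu)$ for the set of their couplings. The Wasserstein distance, and the cost of a map $T$ pushing $\mu$ forward to $\nu$, are
\[
W_p(\mu,\nu)=\inf_{\pi\in\Pi(\mu,\nu)}\Big(\iint\rho(x,y)^p\dd\pi\Big)^{1/p},
\qquad C_p(T)=\int\rho(x,T(x))^p\dd\mu(x).
\]
Given $0<f_{\min}\leq f_{\max}$, we denote by $\PP_0$ the class of probability measures with a smooth density $f$ taking values in $[f_{\min},f_{\max}]$. No bound on the derivatives of $f$ is ever used.

A measure $\mu\in\PP_0$ can be sent to $\nu$ without any optimization. One solves the linear equation
\begin{equation}\label{eq:poisson}
-\Delta u=\nu-\mu
\end{equation}
and moves mass along the \emph{field lines}, that is the solutions of $\dot Y=\nabla u(Y)$.
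\begin{itemize}
\item If $\nu$ has finite support, the field line starting from almost every $x$ ends at an atom $T(x)$. This is \emph{gravitational allocation} \cite{NSV,CPPR1,HPZ}.
\item If $\nu$ has a smooth density $g\geq0$, set $f_t=(1-t)f+tg$, solve $\dot X_t=\nabla u(X_t)/f_t(X_t)$ from $X_0=x$, and let $T(x)=\lim_{t\to1}X_t$. This is the \emph{Dacorogna--Moser map} \cite{Moser,DM}.
\end{itemize}
In both cases $T$ pushes $\mu$ forward to $\nu$, and the first map is a limit of maps of the second kind.

Replacing the Monge--Amp\`ere equation by \eqref{eq:poisson} is one of the main tools in the study of empirical measures \cite{CLPS,AST,Ledoux}. It lies behind the bound on $W_p$ by a negative Sobolev norm \cite{Peyre,Ledoux}, from which Divol \cite{Divol} derives the rate of convergence of the empirical measure for bounded densities and all $p<\infty$. It is natural to ask how much is lost in this replacement. If $\nu$ has a bounded density, then only a constant is lost (see \cite{Loeper,Peyre} for $p=2$), but this constant blows up with $\|g\|_\infty$. If $\nu$ has an atom and $p\geq d/(d-1)$, the Sobolev norm is infinite, which is why the empirical measure is first smoothed in \cite{AST,Ledoux,Divol}.

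The unsmoothed map $T$ has been studied for particular random configurations: zeros of a Gaussian entire function by Nazarov, Sodin and Volberg \cite{NSV}, Poisson points by Chatterjee, Peled, Peres and Romik \cite{CPPR1,CPPR2}, and independent points or roots of a Gaussian polynomial on the $2$-sphere by Holden, Peres and Zhai \cite{HPZ}. For a general configuration, the mean length of the field lines is $\int|\nabla u|$ \cite{HPZ}, but we know of no earlier comparison between $C_p(T)$ and the optimal cost.

We show that such a comparison holds for every target, with no randomness and no regularity, up to the critical exponent
\[
p_d=\begin{cases}\infty&\text{if }d=2,3,\\ 2(d-1)/(d-3)&\text{if }d\geq4.\end{cases}
\]

\begin{theorem*}
Let $\mu\in\PP_0$, and let $\nu$ be any probability measure with finite support or with a smooth density.
\begin{enumerate}
\item[(i)] If $1<p<p_d$, then
\begin{equation}\label{eq:strong}
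W_p(\mu,\nu)\leq C_p(T)^{1/p}\leq C\,W_p(\mu,\nu).
\end{equation}
\item[(ii)] If $1\leq p\leq p_d$ and $p<\infty$, then for every $\lambda>0$,
\begin{equation}\label{eq:weak}
\mu\{x:\rho(x,T(x))>\lambda\}\leq C\lambda^{-p}\,W_p(\mu,\nu)^p.
\end{equation}
\end{enumerate}
The constants depend only on $\Omega$, $p$, $f_{\min}$ and $f_{\max}$. Moreover:
\begin{enumerate}
\item[(iii)] Let $\mu$ be uniform on the flat torus. If $p_d<p<\infty$, neither \eqref{eq:strong} nor \eqref{eq:weak} holds with a constant independent of $\nu$, whether $\nu$ ranges over smooth densities or over uniform measures on finite sets. Inequality \eqref{eq:strong} also fails for $p=1$, as does its analogue for $p=\infty$.
\end{enumerate}
\end{theorem*}

Since $p_d>2$, the linear equation always solves the quadratic problem up to a constant. In the range (i), any upper bound on $W_p$, however it was obtained, is achieved up to a constant by one explicit map that does not depend on $p$. For instance, if $\nu$ is the empirical measure of $n$ independent points of law $\mu\in\PP_0$ on the torus, then by \cite{Divol} we have $\E[C_p(T)^{1/p}]\lesssim n^{-1/d}$ for $d\geq3$, and $\E[C_p(T)^{1/p}]\lesssim(\log n/n)^{1/2}$ for $d=2$. On the $2$-sphere, (ii) and the moment bounds of \cite{Ledoux} give back the tail estimate of \cite[Theorem 2]{HPZ}. The same transfer applies to dependent or deterministic points.

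The proof borrows from \cite{Divol} the combination of a kernel smoothing with a negative Sobolev norm. Here the bandwidth varies in space, as in a Calder\'on--Zygmund decomposition, and the smoothing only serves to analyze $T$. It splits $u$ into $v+w$, where $\nabla v$ is controlled by $W_p(\mu,\nu)$. The gradient of $w$ obeys no such bound. Instead we use, as in \cite{NSV,CPPR1}, that the potential increases along field lines, so that a long and fast trajectory must climb to high values of $w$. The key point is that every curve has a fixed part of its displacement in a set from which $\nu$ looks at least one-dimensional, and that on this set $|w|^{1/2}$ lies in weak $L_{p_d}$. Note that $p_d$ is the Sobolev exponent in dimension $d-1$. Accordingly, the examples for (iii) are made of thin tubes. They are inspired by the ``wormholes'' that produce rare events for Poisson points in \cite{CPPR2}.

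\section*{The proof}

Fix a finite exponent $q$ with $2<q\leq p_d$. We write $|A|$ for the volume of $A$, and $C,c$ for positive constants depending only on $\Omega,q,f_{\min},f_{\max}$. We will show that, for every $\pi\in\Pi(\mu,\nu)$ and $\lambda>0$,
\begin{equation}\label{eq:main}
\mu\{x:\rho(x,T(x))>\lambda\}\leq C\iint\omega\Big(\frac{\rho(x,y)}{\lambda}\Big)\dd\pi,
\qquad \omega(z)=\min(z,z^q).
\end{equation}
This gives (ii), because $\omega(z)\leq z^p$ for $1\leq p\leq q$. It gives (i), because
\[
\int_0^\infty\lambda^{p-1}\omega(z/\lambda)\dd\lambda=\Big(\frac1{p-1}+\frac1{q-p}\Big)z^p\qquad\text{for }1<p<q.
\]

We rely on three classical facts.
\begin{enumerate}
\item[(A)] For a finite measure $m$, let $Mm(x)$ be the supremum of $m(B)/|B|$ over the balls $B$ containing $x$. Then $|\{Mm>b\}|\leq Cm(\Omega)/b$, and $M$ is bounded on $L_p$ and on weak $L_p$ for $1<p<\infty$. Also, smooth functions satisfy \cite[Theorem 3.2]{HK}
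\begin{equation}\label{eq:hajlasz}
|\psi(x)-\psi(y)|\leq C\rho(x,y)\big(M|\nabla\psi|(x)+M|\nabla\psi|(y)\big).
\end{equation}
\item[(B)] The Green function, which solves $-\Delta_xG(x,y)=\delta_y-1$, is smooth off the diagonal, tends to $+\infty$ on it, and satisfies $|\nabla_xG(x,y)|\leq C\rho(x,y)^{1-d}$ \cite[Chapter 4]{Aubin}.
\item[(C)] For a bounded function $\zeta$ of mean zero, let $\|\zeta\|_{\dot H_p^{-1}}$ be the supremum of $\int\zeta\psi$ over smooth $\psi$ with $\|\nabla\psi\|_{L_{p^*}}\leq1$, where $1/p+1/p^*=1$. If $-\Delta v=\zeta$, then $v$ is of class $C^1$ and
\[
\|\nabla v\|_{L_q}\leq C\|\zeta\|_{\dot H_q^{-1}},\qquad
\sup_{b>0}\,b\,|\{|\nabla v|>b\}|\leq C\|\zeta\|_{\dot H_1^{-1}}.
\]
Indeed, $\|\zeta\|_{\dot H_p^{-1}}=\inf\{\|j\|_{L_p}:\dv j=\zeta\}$ by duality. The operator $\nabla\Delta^{-1}\dv$ is pseudodifferential of order zero, so it is bounded on $L_q$ and of weak type $(1,1)$ \cite[Chapters I and VI]{Stein}.
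\end{enumerate}

Until further notice, $\nu$ has a smooth density $g$. Let $(\xi,\xi')$ have law $\pi$, fix $0<\eps\leq\diam\Omega$, and set
\[
r=\max(\rho(\xi,\xi'),\eps),\qquad\Theta(\lambda)=\E\,\omega(r/\lambda).
\]
We have
\begin{equation}\label{eq:theta}
\P(r>\lambda)\leq\Theta(\lambda),\qquad\Theta(\delta\lambda)\leq\delta^{-q}\Theta(\lambda)\quad\text{for }0<\delta\leq1.
\end{equation}
It suffices to bound the left-hand side of \eqref{eq:main} by $C\Theta(\lambda)$ and to let $\eps\to0$. Let $a_0$ be a tenth of the injectivity radius. Since $\Omega$ is bounded, \eqref{eq:theta} allows us to assume that $\lambda\leq a_0$.

The first lemma says that particles follow the field for a time of order one and do not accumulate anywhere. It plays the role of Liouville's theorem in \cite{NSV,CPPR1,HPZ}.

\begin{lem}\label{lem:time}
Let $Y$ be the field line starting from a point $Y_0$ of law $\mu$, and let $\theta=f_{\min}/2$. There is an almost surely finite time $\tau$ such that $T(Y_0)=Y_\tau$ and, for every measurable $\phi\geq0$,
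\[
\E\int_0^\tau e^{\theta s}\phi(Y_s)\dd s\leq2\int\phi.
\]
\end{lem}
\begin{proof}
Take $X_0=Y_0$. As $\partial_tf_t+\dv(\nabla u)=0$, the point $X_t$ has density $f_t$ for $t<1$. We have $X_t=Y_{S(t)}$, where $S(0)=0$ and $S'(t)=1/f_t(X_t)$. Since $f_t\geq(1-t)f_{\min}$, we get $e^{\theta S(t)}\leq(1-t)^{-1/2}$. With $\tau=\lim_{t\to1}S(t)$, the expectation in the statement is at most
\[
\int_0^1(1-t)^{-1/2}\,\E\Big[\frac{\phi(X_t)}{f_t(X_t)}\Big]\dd t=2\int\phi.
\]
The choice $\phi=1$ shows that $\tau$ is finite.
\end{proof}

\paragraph{Choice of the bandwidth}
Call a ball $B(z,a)$ \emph{heavy} if $\nu(B(z,a))>2\mu(B(z,2a))$. Its radius is then at most $\diam\Omega$. With $c_0=a_0/\diam\Omega\leq1/10$, define
\[
h(x)=c_0\max\Big(\eps,\ \sup\{a-\rho(x,z):B(z,a)\text{ is heavy}\}\Big).
\]
The function $h$ is $\frac1{10}$-Lipschitz, with values in $[c_0\eps,a_0]$. Set $\ell=r+h(\xi')$.

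\begin{lem}\label{lem:bandwidth}
We have $\nu(B(x,a))\leq Ca^d$ whenever $a\geq h(x)$. For every $b>0$,
\[
|\{h>b\}|\leq C\,\P(r>b),\qquad\P(\ell>3b)\leq C\,\P(r>b).
\]
\end{lem}
\begin{proof}
If $a\geq h(x)$, the ball $B(x,2a/c_0)$ is not heavy, which gives the first claim. The other two are trivial if $b<\eps$. Let $b\geq\eps$ and $\nu_b=\P(\xi'\in\cdot\,,\ r>b)$. If $h(x)>b$, then $x$ lies in a heavy ball $B=B(z,a)$ with $a>b$. When $\xi'\in B$ and $r\leq b$, we have $\xi\in B(z,2a)$. Therefore
\[
\nu_b(B)\geq\nu(B)-\mu(B(z,2a))>\mu(B(z,2a))\geq f_{\min}|B|.
\]
Thus $M\nu_b(x)>f_{\min}$, and the second claim follows from (A). The third follows from the second, as $\ell\leq2r+h(\xi)$ and $\xi$ has density at most $f_{\max}$.
\end{proof}

Integrating the last bound gives $\E\,\omega(\ell/\lambda)\leq C\Theta(\lambda)$, so that
\begin{equation}\label{eq:ell}
\E[\ell\,\one_{\ell>\lambda}]\leq C\lambda\,\Theta(\lambda),\qquad
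\E[\min(\ell,\lambda)^q]\leq C\lambda^q\,\Theta(\lambda).
\end{equation}

We now smooth $\nu$ at scale $h$. Let $\chi$ be a smooth function equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. For $a\leq a_0$, let $\overline G_a(y)$ be the mean of $G(\cdot,y)$ over the sphere $\partial B(y,a)$, and set
\[
G_a(x,y)=\chi\Big(\frac{\rho(x,y)}a\Big)\big(G(x,y)-\overline G_a(y)\big),\qquad
K_a(\cdot,y)=\delta_y+\Delta G_a(\cdot,y).
\]
Integrating the gradient bound in (B) along a radius, and then along the sphere, yields
\begin{equation}\label{eq:green}
|G(x,y)-\overline G_a(y)|\leq C\int_{\rho(x,y)}^{2a}s^{1-d}\dd s\qquad\text{for }x\in B(y,a).
\end{equation}
By the Leibniz rule, $K_a(\cdot,y)$ is therefore a function bounded by $Ca^{-d}$. It vanishes outside $B(y,a)$ and has integral $1$, although it may change sign. Define
\[
w=\int G_{h(y)}(\cdot,y)\dd\nu(y),\qquad\tilde g=\int K_{h(y)}(\cdot,y)\dd\nu(y),\qquad v=u-w,
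\]
so that $-\Delta v=\tilde g-f$. If $\rho(x,y)<h(y)$, then $0.9\,h(y)\leq h(x)\leq1.1\,h(y)$. By Lemma \ref{lem:bandwidth},
\begin{equation}\label{eq:bounded}
\int|K_{h(y)}(x,y)|\dd\nu(y)\leq Ch(x)^{-d}\,\nu(B(x,2h(x)))\leq C.
\end{equation}
In particular $|\Delta v|\leq C$, and both $v$ and $w$ are of class $C^1$.

\paragraph{Bound of the smoothed field}
Let $R=\big(M(|\nabla v|^{1/2})\big)^2$. Note that $|\nabla v|\leq R$.

\begin{lem}\label{lem:smooth}
For $\lambda\leq a_0$ and $x\in\Omega$,
\[
|\{R>\lambda\}|\leq C\Theta(\lambda),\qquad\sup_{B(x,\lambda)}|\nabla v|\leq C(R(x)+\lambda).
\]
\end{lem}
\begin{proof}
Let $E_0=\{\ell\leq\lambda\}$ and $E_1=\{\ell>\lambda\}$. We split $\tilde g-f=\zeta_0+\zeta_1$ into two bounded functions of mean zero, defined by
\[
\int\zeta_i\psi=\E\Big[\one_{E_i}\int K_{h(\xi')}(z,\xi')\big(\psi(z)-\psi(\xi)\big)\dd z\Big].
\]
In the inner integral $\rho(z,\xi)\leq\ell$. Hence $\|\zeta_1\|_{\dot H_1^{-1}}\leq C\,\E[\ell\,\one_{E_1}]$. For $\zeta_0$, we use \eqref{eq:hajlasz} and H\"older's inequality for the measure $|K_{h(\xi')}(z,\xi')|\dd z\dd\P$. Under this measure both $z$ and $\xi$ have densities at most $C$, the first by \eqref{eq:bounded}. With (A), this gives
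\begin{equation}\label{eq:zeta}
\|\zeta_0\|_{\dot H_q^{-1}}\leq C\,\E[\ell^q\,\one_{E_0}]^{1/q}.
\end{equation}
Write $v=v_0+v_1$ with $-\Delta v_i=\zeta_i$. Then $R^{1/2}\leq M(|\nabla v_0|^{1/2})+M(|\nabla v_1|^{1/2})$. By (C) and the boundedness of $M$ on $L_{2q}$ and on weak $L_2$,
\[
|\{R>\lambda\}|\leq C\lambda^{-q}\|\zeta_0\|_{\dot H_q^{-1}}^q+C\lambda^{-1}\|\zeta_1\|_{\dot H_1^{-1}}.
\]
This is at most $C\Theta(\lambda)$ by \eqref{eq:ell}.

For the second claim, let $B=B(x,2\lambda)$ and $v_B=\int_BG(\cdot,y)(\tilde g-f)(y)\dd y$. By (B), we have $|\nabla v_B|\leq C\lambda$. The function $v-v_B$ has constant Laplacian on $B$. By Bochner's formula, $e=|\nabla(v-v_B)|^2$ thus satisfies $\Delta e\geq-Ce$ on $B$. The local maximum principle for subsolutions, which is valid for every positive exponent \cite[Theorem 9.20]{GT}, gives
\[
\sup_{B(x,\lambda)}e^{1/4}\leq\frac C{|B|}\int_Be^{1/4}\leq C\big(R(x)^{1/2}+\lambda^{1/2}\big).\qedhere
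\]
\end{proof}

\paragraph{Bound of the singular potential}
For a constant $N$ to be chosen, consider the closed set
\[
\GG=\{x:\ \nu(B(x,a))\leq Nh(x)^{d-1}a\ \text{ for all }a\leq3h(x)\}.
\]
No curve can avoid it. This follows from a covering argument in the spirit of Cartan's lemma.

\begin{lem}\label{lem:crossing}
If $N$ is a large enough constant, every $C^1$ curve $\gamma:[0,\sigma]\to\Omega$ satisfies
\[
\rho(\gamma_0,\gamma_\sigma)\leq h(\gamma_0)+3\int_0^\sigma\one_\GG(\gamma_s)|\dot\gamma_s|\dd s.
\]
\end{lem}
\begin{proof}
Fix $z\in\Omega$. Each point of $B(z,h(z))\setminus\GG$ is the center of a ball $B\subset B(z,5h(z))$ whose radius is at most $C\nu(B)/(Nh(z)^{d-1})$. By Vitali's lemma, we may select disjoint balls among these, whose fivefold enlargements cover $B(z,h(z))\setminus\GG$. By Lemma \ref{lem:bandwidth}, the diameters of the enlarged balls add up to at most $Ch(z)/N$. We fix $N$ so that this is at most $h(z)/2$.

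Consider a curve that starts from $z$ and is stopped when it first reaches $\partial B(z,h(z))$. The $1$-Lipschitz function $\rho(z,\cdot)$ maps it onto $[0,h(z)]$, and maps its part outside $\GG$ into a set of measure at most $h(z)/2$. The length of the curve in $\GG$ is therefore at least $h(z)/2$.

Now let $z_0=\gamma_0$, and let $z_{i+1}$ be the first point of $\gamma$ after $z_i$ that is at distance $h(z_i)$ from $z_i$. Since $h$ is bounded below, the sequence stops at some $z_n$, and $\rho(z_n,\gamma_\sigma)<h(z_n)$. The sum $\Sigma=\sum_{i<n}h(z_i)$ is at most twice the length of $\gamma$ in $\GG$, and
\[
\rho(\gamma_0,\gamma_\sigma)\leq\Sigma+h(z_n)\leq h(\gamma_0)+1.1\,\Sigma.\qedhere
\]
\end{proof}

The next lemma is a variant of Hedberg's inequality \cite{Hedberg}. It is the only place where the condition $q\leq p_d$ is used.

\begin{lem}\label{lem:volume}
For every $b>0$,
\[
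|\GG\cap\{h\leq\lambda,\ |w|>b\}|\leq Cb^{-q/2}\lambda^q\,\Theta(\lambda).
\]
\end{lem}
\begin{proof}
Let $x\in\GG$ and $A=\sup_{a\leq3h(x)}a^{-d}\nu(B(x,a))$. By \eqref{eq:green} and Fubini's theorem,
\[
|w(x)|\leq C\int_0^{3h(x)}\nu(B(x,a))\,a^{1-d}\dd a\leq Ch(x)^2\int_0^3\min(As,s^{2-d})\dd s.
\]
If $A\leq1$, the last integral is at most $CA$. If $A>1$, we cut it at $s=A^{-1/(d-1)}$ and find that it is at most a constant times
\[
\begin{cases}
1&\text{if }d=2,\\
1+\log A&\text{if }d=3,\\
A^{(d-3)/(d-1)}=A^{2/p_d}&\text{if }d\geq4.
\end{cases}
\]
In all cases it is at most $CA^{2/q}$, so that $|w(x)|^{q/2}\leq Ch(x)^qA$. Assume also that $h(x)\leq\lambda$. Then $\min(h,\lambda)\geq h(x)/2$ on $B(x,3h(x))$, and therefore
\[
|w(x)|^{q/2}\leq C\,Mm(x),\qquad\text{where }m=\min(h,\lambda)^q\,\nu.
\]
Since $h(\xi')\leq\ell$, the mass of $m$ is at most $C\lambda^q\Theta(\lambda)$ by \eqref{eq:ell}. We conclude with (A).
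\end{proof}

\paragraph{Bound of the displacement}
We first follow the field for one unit of time.

\begin{lem}\label{lem:unit}
Let $(Z_s)_{0\leq s\leq\sigma}$ be a random field line of duration $\sigma\leq1$, defined on an event $E$. Assume that, for some $\kappa>0$ and all Borel sets $A$,
\[
\P(E,\ Z_0\in A)\leq\kappa|A|,\qquad\E\Big[\one_E\int_0^\sigma\one_A(Z_s)\dd s\Big]\leq\kappa|A|.
\]
Then $\P(E,\ \rho(Z_0,Z_\sigma)>\lambda)\leq C\kappa\,\Theta(\lambda)$ for all $\lambda\leq a_0$.
\end{lem}
\begin{proof}
Fix $\beta$ with $1<\beta<q/2$. Let $\delta\leq1/2$ be a small constant, to be chosen last, and set
\[
b=\delta^2\lambda^2,\qquad\phi=(|w|/b)^\beta\,\one_{\GG\cap\{h\leq\lambda,\ |w|>b\}}.
\]
As $\beta<q/2$, Lemma \ref{lem:volume} gives $\int\phi\leq C\delta^{-q}\Theta(\lambda)$. Consider the conditions
\begin{equation}\label{eq:good}
h(Z_0)\leq\delta\lambda,\quad R(Z_0)\leq\lambda,\quad
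\int_0^\sigma\one_{R(Z_s)>\delta\lambda}\dd s\leq\delta^2,\quad
\int_0^\sigma\phi(Z_s)\dd s\leq1.
\end{equation}
By Markov's inequality, \eqref{eq:theta} and Lemmas \ref{lem:bandwidth} and \ref{lem:smooth}, the probability that $E$ occurs and one of them fails is at most $C\delta^{-q-2}\kappa\,\Theta(\lambda)$. It remains to show that, for $\delta$ small enough, \eqref{eq:good} forces $Z$ to stay in $B(Z_0,\lambda)$.

Assume \eqref{eq:good}, and suppose that $Z$ first reaches $\partial B(Z_0,\lambda)$ at a time $\sigma'\leq\sigma$. On $[0,\sigma']$ we have $h(Z_s)\leq\lambda$, and $|\nabla v(Z_s)|\leq C\lambda$ by Lemma \ref{lem:smooth}. Moreover $|\nabla v(Z_s)|\leq\delta\lambda$ outside a set of times of measure at most $\delta^2$. Hence
\[
\int_0^{\sigma'}|\nabla v(Z_s)|^2\dd s\leq Cb.
\]
Let $\psi(y)=\min(1,(b/|y|)^\beta)$, and let $\Psi$ be its primitive vanishing at $0$. As $\beta>1$, we have $|\Psi|\leq Cb$. Since $\nabla w(Z_s)=\dot Z_s-\nabla v(Z_s)$,
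\begin{align*}
\frac{\mathrm d}{\mathrm ds}\Psi(w(Z_s))&=\psi(w(Z_s))\big(|\dot Z_s|^2-\nabla v(Z_s)\cdot\dot Z_s\big)\\
&\geq\frac12\psi(w(Z_s))|\dot Z_s|^2-\frac12|\nabla v(Z_s)|^2.
\end{align*}
It follows that $\int_0^{\sigma'}\psi(w(Z_s))|\dot Z_s|^2\dd s\leq Cb$. On $\GG\cap\{h\leq\lambda\}$ we have $1/\psi(w)\leq1+\phi$. By the Cauchy--Schwarz inequality,
\[
\int_0^{\sigma'}\one_\GG(Z_s)|\dot Z_s|\dd s\leq(Cb)^{1/2}\Big(\int_0^{\sigma'}(1+\phi(Z_s))\dd s\Big)^{1/2}\leq C\delta\lambda.
\]
Lemma \ref{lem:crossing} now gives $\lambda\leq C\delta\lambda$, where $C$ does not depend on $\delta$. This is impossible if $\delta<1/C$.
\end{proof}

Let $Y$ and $\tau$ be as in Lemma \ref{lem:time}, and let $U$ be uniform on $[0,1]$ and independent of $Y$. Set $s_0=0$, and $s_k=k-1+U$ for $k\geq1$. On the event $\{\tau>s_k\}$, call $k$th piece the restriction of $Y$ to $[s_k,\min(s_{k+1},\tau)]$. For $k\geq1$, Lemma \ref{lem:time} gives
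\[
\P(\tau>s_k,\ Y_{s_k}\in A)=\E\int_{k-1}^k\one_{s<\tau}\one_A(Y_s)\dd s\leq2e^{-\theta(k-1)}|A|,
\]
while $\P(Y_0\in A)\leq f_{\max}|A|$. By the same lemma, the mean time spent in $A$ by the $k$th piece is at most $2e^{-\theta(k-1)}|A|$. Hence Lemma \ref{lem:unit} applies to the $k$th piece with $\kappa=Ce^{-\theta k}$.

If $\rho(Y_0,Y_\tau)>\lambda$, then for some $k$ the ends of the $k$th piece are at distance more than $\lambda/(2(k+1)^2)$. Using \eqref{eq:theta}, we obtain
\[
\P(\rho(Y_0,Y_\tau)>\lambda)\leq C\sum_{k\geq0}e^{-\theta k}(k+1)^{2q}\,\Theta(\lambda)\leq C\Theta(\lambda).
\]
This proves \eqref{eq:main} for smooth targets.

\paragraph{Targets with finite support}
Let $\nu$ have atoms $y_1,\dots,y_n$. Then $u$ tends to $+\infty$ at the atoms, and is smooth elsewhere with $\Delta u=f$. Let $\varphi_k$ be a smooth, concave and nondecreasing function, equal to the identity on $(-\infty,k]$ and constant on $[k+1,\infty)$. The function $u_k=\varphi_k(u)$ is smooth, and
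\[
g_k=f-\Delta u_k=(1-\varphi_k'(u))f-\varphi_k''(u)|\nabla u|^2
\]
is a smooth probability density supported in $\{u\geq k\}$. For large $k$, this set is contained in disjoint balls $B(y_i,\eta_k)$, with $\eta_k\to0$. By the divergence theorem, $g_k$ gives mass $\nu(\{y_i\})$ to the $i$th ball.

Let $T_k$ be the Dacorogna--Moser map from $f$ to $g_k$. As $\nabla u_k=\varphi_k'(u)\nabla u$, for almost every $x$ the point $T_k(x)$ lies on the field line of $u$ starting from $x$, and in $\{u\geq k\}$. Since $u$ increases along this line, the line stays in the same ball from then on. It therefore converges to an atom $T(x)$, and $\rho(T_k(x),T(x))\leq\eta_k$. In particular $T$ pushes $\mu$ forward to $\nu$.

Any $\pi\in\Pi(\mu,\nu)$ can be turned into a coupling of $f$ and $g_k$ by moving its second coordinate by at most $\eta_k$. We apply \eqref{eq:main} to $T_k$ and to this coupling, and let $k\to\infty$ using Fatou's lemma. This completes the proof of (i) and (ii).

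\paragraph{Sharpness of the exponents}
Let $\mu$ be uniform on $\T^d$, with $d\geq4$, and let $p_d<p<\infty$. Write $x=(x_1,x')\in\T\times\T^{d-1}$. Let $\Gamma$ be the Green function of $\T^{d-1}$ with pole at $0$, which is of order $|x'|^{3-d}$ near $0$. Let now $\eps$ be the inverse of a large integer, and define periodic functions by
\[
u_1(x_1)=1+\frac{x_1^2}2\quad\text{for }|x_1|\leq\frac12,\qquad
u_2(x')=\eps^2\,\Gamma(x'/\eps),\qquad u=\min(u_1,u_2).
\]
We have $\Delta u_1\leq1$ and $\Delta u_2\leq1$. A minimum of superharmonic functions is superharmonic, so $\Delta u\leq1$. Thus $\nu=1-\Delta u$ is a probability measure, and \eqref{eq:poisson} holds. For fixed $b>0$,
\begin{equation}\label{eq:tubes}
|\{u_2\geq b\}|=|\{\Gamma\geq b\eps^{-2}\}|\asymp\eps^{2(d-1)/(d-3)}=\eps^{p_d}.
\end{equation}

We claim that $W_p(\mu,\nu)\leq C\eps$. The measure $\nu$ is invariant under the translations of $x'$ by $\eps\Z^{d-1}$. Adding to $x'$ a uniform vector of $[0,\eps]^{d-1}$ therefore turns $\nu$ into $\nu_1\otimes\mathrm dx'$, where $\nu_1=1-\bar u''$ and $\bar u(x_1)=\int u(x_1,x')\dd x'$. By \eqref{eq:tubes}, we have $|\bar u'|\leq|\{u_2\geq1\}|\leq C\eps$. The distribution function of $\nu_1$ is thus within $C\eps$ of the uniform one, and the monotone coupling moves points by at most $C\eps$. The claim follows.

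Consider the compact sets
\[
F=[1/10,2/5]\times\{u_2\geq2\},\qquad P=\{x_1=\pm1/4\}.
\]
Near $F$, we have $u=u_1$, $\nabla u=(x_1,0)$ and $\nu=0$. On $P$, we have $u\leq u_1(1/4)$. For every $\eta>0$, there is a measure $\nu'$ of either of the two kinds in (iii), with potential $u'$, such that $\nu'$ vanishes near $F$ and
\[
W_p(\nu,\nu')\leq\eta,\qquad|u'-u|\leq\eta\text{ on }F\cup P,\qquad|\nabla u'-\nabla u|\leq\eta\text{ on }F.
\]
To get a smooth $\nu'$, it is enough to mollify $\nu$, since $u$ is continuous everywhere and smooth near $F$. To get a discrete one, remove a thin neighborhood of $P$ from this smooth density and normalize it. This changes the density little in $L_{2d}$, and hence the potential little in $C^1$. Then take the empirical measure of a large sample from the resulting law. The support of that law is at positive distance from $F\cup P$, so that the potentials and their gradients converge uniformly on $F\cup P$.

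Fix $\eps$, and take $\eta\leq\eps$ small enough. A field line of $u'$ starting from $x\in[1/10,1/8]\times\{u_2\geq3\}$ then stays in $F$ until it reaches $x_1=2/5$. As $\nu'(F)=0$, for almost every such $x$ the point $T(x)$ comes later on the line. From then on,
\[
u'\geq u_1(2/5)-\eta>u_1(1/4)+\eta\geq\max_Pu',
\]
so the line cannot cross $P$ again. It follows that $\rho(x,T(x))>1/8$. By \eqref{eq:tubes},
\[
\mu\{x:\rho(x,T(x))>1/8\}\geq c\,\eps^{p_d},\qquad\text{whereas}\qquad W_p(\mu,\nu')\leq C\eps.
\]
Letting $\eps\to0$ contradicts \eqref{eq:weak}, and therefore \eqref{eq:strong}.

Finally, let $d\geq2$ and $p\in\{1,\infty\}$. Given a smooth vector field $j$ on $\T^d$, let $\nu$ have density $1-\eps\dv j$, with $\eps$ small. Then $T(x)=x+\eps\,\nabla\Delta^{-1}\dv j(x)+O(\eps^2)$. The flow of $\eps j/f_t$ also sends $\mu$ to $\nu$, so $W_p(\mu,\nu)\leq\eps\|j\|_{L_p}+O(\eps^2)$. Inequality \eqref{eq:strong} would thus give $\|\nabla\Delta^{-1}\dv j\|_{L_p}\leq C\|j\|_{L_p}$ for all smooth $j$. This is false for $p=1$ and $p=\infty$, because the kernel of this convolution operator has size $|x|^{-d}$ near $0$ and is not integrable. The proof of the theorem is complete.

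\paragraph{Remark 1}
The threshold $p_d$ disappears once the target is smoothed. Lemma \ref{lem:bandwidth} and the proof of \eqref{eq:zeta} are valid for any probability measure $\nu$ and any exponent in $(1,\infty)$. They also apply when $K_a(\cdot,y)$ is the uniform density on $B(y,a)$, in which case $\tilde g$ is a probability density. Take $\pi$ optimal, $0<\eps\leq W_p(\mu,\nu)$, and $E_0$ the whole probability space. Together with the upper bound of \cite{Peyre,Ledoux}, we get
\[
W_p(\mu,\nu)\asymp\|h\|_{L_p(\nu)}+\|\tilde g-f\|_{\dot H_p^{-1}},\qquad1<p<\infty.
\]
So the two-step bound of \cite{Divol} loses only a constant factor, for every target, if the bandwidth is allowed to depend on the point.

\paragraph{Remark 2}
One case is left open. For $d\geq4$ and $p=p_d$, we prove the tail bound \eqref{eq:weak}, and the tubes above show that its order is attained. We do not know whether \eqref{eq:strong} holds at this single exponent.

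\end{document}
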